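# On the Noise Tolerance and Size of Second Order Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A second order, or tensor, recurrent neural network (TRNN) can simulate any $n$-state deterministic finite automaton in real time with $n+1$ neurons, whatever the alphabet. This encoding is stable, but the error it can absorb shrinks as the automaton grows. We ask how many neurons are needed when the error level $\epsilon$ is fixed and an adversary moves every neuron by up to $\epsilon$ at every step. We prove that the answer has a phase transition. In the worst case over all alphabets, it is $\Theta(n)$ for each fixed $0<\epsilon\le 1/32$ and $2^{\Theta(n)}$ for $2/5\le\epsilon<1/2$. The linear-size network deliberately drives a constant fraction of its neurons to the wrong value. By contrast, networks that restore each neuron to an ideal binary value, as the classical stable encodings do, need exponentially many neurons at every fixed $\epsilon>0$. First-order networks of any size fail once $\epsilon>n^{-1/2}$.

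## 1 Introduction

Recurrent neural networks (RNNs) are analog systems, so an automaton programmed into one is useful only if it survives errors in the neuron values. Omlin and Giles [15] gave a stable encoding of any deterministic finite automaton (DFA) in a second order sigmoid network, and Carrasco et al. [4] extended the approach to other architectures. Mali, Ororbia, Kifer and Giles [13] use this encoding to argue that $n+1$ bounded precision neurons suffice for any $n$-state DFA. Their argument rests on a lemma from [17]: a steep sigmoid repairs any error below $1/2$ in its argument.

However, that argument is a sum over many neurons, and their errors add up. Suppose that a letter sends half of the states to state 1 and the other half to state 2. The one-hot transition tensor sees only the total activity in each half. An error of $1/n$ per neuron can make both totals equal to $1/2$, which erases the state. This leads to our question: **how large must a TRNN be if the error per neuron does not decrease with $n$?**

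Earlier work on analog noise mainly asks which languages can be recognized. Casey [5] and Maass and Orponen [11] showed that noise restricts RNNs to regular languages. Every regular language is attainable if the noise is small enough for the network at hand [11], whereas Gaussian noise rules out many of them [12]. Neuron counts have been studied for noiseless threshold networks [1, 9, 10]. The construction closest to ours is that of Cotteret et al. [6], who store automata in attractor networks using dense random codes. Their networks take several steps per letter, grow with the number of transitions, and are tested numerically against random perturbations. Size–robustness tradeoffs are also studied for feedforward networks [3], where the data are given. An RNN can choose its own state vectors, but it must regenerate them at every step.

We know of no earlier real-time construction that tolerates constant adversarial noise with size polynomial in $n$ and independent of the alphabet. Our contributions are as follows:

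- **Small noise.** Every $n$-state DFA has a TRNN with $O(n)$ neurons that tolerates noise $1/32$ (Theorem 3.3). This is optimal up to a constant factor (Theorem 5.2).
- **Large noise.** At noise $2/5$, some DFAs with at most $m$ letters require $\Omega(\min\{m,e^{\kappa n}\})$ neurons, for a constant $\kappa>0$ and any monotone activation (Theorem 4.3). For every $\epsilon<1/2$, $2^n$ neurons suffice (Theorem 4.4).
- **Separations.** At every fixed noise level, neuron-by-neuron stability requires exponential size, and first-order networks fail altogether (Theorem 5.2).

Section 2 defines the model. Sections 3 and 4 treat small and large noise, and Section 5 gives the bounds that hold at every noise level.

## 2 Background and Notation

A DFA $M=(Q,\Sigma,\delta,q_0,F)$ has states $Q=\{1,\dots,n\}$, with $n\ge2$, and $m=|\Sigma|$ letters. Put $\chi(q)=1$ for $q\in F$ and $\chi(q)=-1$ otherwise. For a word $u$ and a set $S\subseteq Q$, let $u^{-1}S=\{q:\delta(q,u)\in S\}$.

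With one-hot inputs, a second order weight tensor amounts to one matrix $W_a$ for each letter $a$. A TRNN with $k$ neurons starts at a vector $z^0\in[0,1]^k$ and reads $a$ by the update
$$z^{t+1}=h\big(W_a(z^t+\eta^t)+b_a\big),$$
where $\eta^t$ is the noise. It accepts at time $t$ if $\langle v,z^t+\eta^t\rangle+c>0$. The network is *first-order* if $W_a$ does not depend on $a$. Our lower bounds allow the bias to depend on the letter. Our constructions use a single bias vector, as in [13].

The activation $h:\mathbb R\to[0,1]$ is always nondecreasing. We call it *sigmoidal* if it is also Lipschitz with limits $0$ and $1$. The logistic and saturated-linear functions are both sigmoidal.

**Definition 2.1.** A TRNN is *$\epsilon$-tolerant* for $M$ if it classifies every word as $M$ does, for every noise sequence with $\|\eta^t\|_\infty\le\epsilon$.

This definition says nothing about how states are represented. At $\epsilon=1/2$ the adversary can reset every neuron to $1/2$, so we assume $\epsilon<1/2$.

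The proofs use centered coordinates $x=2z-\mathbf 1\in[-1,1]^k$, with activation $s=2h-1$ and noise level $\gamma=2\epsilon$. The update and the readout keep their form.

We use two standard tools [18].

1. *Hoeffding's inequality.* A sum of independent variables with ranges of lengths $l_i$ exceeds its mean by at least $t$ with probability at most $\exp(-2t^2/\sum l_i^2)$.
2. *Nets.* The unit ball and the unit sphere of $\mathbb R^d$ have $\tau$-nets of size at most $(1+2/\tau)^d$. The norm of a vector is at most twice its largest inner product with a $1/2$-net of the sphere. The spectral norm $\|Y\|$ is at most twice the maximum of $u^\top Yu'$ over $1/4$-nets of the two spheres.

## 3 Tensor RNNs of Linear Size Tolerate Constant Noise

We represent the states by orthogonal vectors in $\{\pm1\}^K$. The usual associative memory rule would use the matrix whose $q$-th column is the code of $\delta(q,a)$. If $a$ merges many states, this matrix has norm of order $\sqrt{Kn}$, and noise is amplified by a factor of order $\sqrt n$.

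To prevent this, we multiply each entry by an independent copy of
$$\xi=\begin{cases}1&\text{with probability }3/4,\\-3&\text{with probability }1/4.\end{cases}$$
Since $\mathbb E\xi=0$, the norm drops to $O(\sqrt K)$. Since $\mathbb E\operatorname{sign}\xi=1/2$, the activation still recovers half of the signal. The price is that about a quarter of the neurons take the wrong sign. Tolerating wrong neurons is also known to increase the capacity of Hopfield memories [14].

Let $e_q$ be the $q$-th standard basis vector, and let
$$B_q=\{\alpha\in\mathbb R^n:\|\alpha-e_q/2\|_2\le1/12\}.$$
We first analyze a single neuron.

**Lemma 3.1.** *For each sigmoidal $h$ there is a gain $H$ such that, for all $n$, $q$, $\alpha\in B_q$ and $y\in\{\pm1\}^n$,*
$$\Big|\,\mathbb E\,s\Big(H\sum_p y_p\xi_p\alpha_p\Big)-\frac{y_q}2\Big|\le\frac1{50},$$
*where the $\xi_p$ are independent copies of $\xi$.*

**Proof:** Choose $H$ so that $|s(Ht)-\operatorname{sign}t|\le10^{-4}$ whenever $|t|\ge1/2400$. Put $\beta^2=\sum_{p\ne q}\alpha_p^2$. Then $\alpha_q\ge5/12$, and
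$$\alpha_q^2-35\beta^2\ \ge\ \alpha_q^2+35\big(\alpha_q-\tfrac12\big)^2-\tfrac{35}{144}=\big(6\alpha_q-\tfrac{35}{12}\big)^2\ \ge\ 0.$$

Write $\sum_p y_p\xi_p\alpha_p=y_q(\xi_q\alpha_q+R)$. The variable $R$ has mean zero and is independent of $\xi_q$. By Hoeffding's inequality, each of the events $R\ge t\alpha_q$ and $R\le-t\alpha_q$ has probability at most $e^{-35t^2/8}$.

Call an outcome bad if $\xi_q=1$ and $R\le-0.999\alpha_q$, or if $\xi_q=-3$ and $R\ge2\alpha_q$. The probability of a bad outcome is at most $\frac34(0.013)+10^{-7}<0.0098$.

In every other outcome, the sum has sign $y_q\operatorname{sign}\xi_q$ and magnitude at least $0.001\alpha_q\ge1/2400$. The expectation in the lemma therefore differs from $y_q\,\mathbb E\operatorname{sign}\xi_q=y_q/2$ by at most $2(0.0098)+10^{-4}<1/50$. $\square$

The adversary knows the weights, so we need one choice of multipliers that works for all $\alpha$ at once.

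**Lemma 3.2.** *There is a constant $C_0=C_0(h)\ge2$ with the following property. Let $K\ge C_0n$ and $S\in\{\pm1\}^{K\times n}$. Let $V\in\{\pm1\}^{K\times d}$ have orthogonal columns, where $d\le n$. Then some $Y\in\mathbb R^{K\times n}$ satisfies $\|Y\|\le14\sqrt K$ and*
$$\Big\|\frac1KV^\top\Big(s(HY\alpha)-\frac12Se_q\Big)\Big\|_2\le\frac1{48}\qquad\text{for all }q\text{ and all }\alpha\in B_q.$$

**Proof:** Let $Y_{ip}=S_{ip}\xi_{ip}$, with independent multipliers. Orthogonality gives
$$\|V^\top y/K\|_2\le\|y\|_2/\sqrt K\le\|y\|_\infty\qquad(y\in\mathbb R^K).\tag{1}$$
Define
$$\Delta(\alpha)=\frac1KV^\top\big(s(HY\alpha)-\mathbb E\,s(HY\alpha)\big).$$
We have $\frac1{50}+\frac1{1200}=\frac1{48}$. By Lemma 3.1 and (1), the desired estimate follows if $\|\Delta(\alpha)\|_2\le1/1200$ throughout the unit ball.

For fixed unit vectors $u,u'$, Hoeffding's inequality gives $\Pr[u^\top Yu'>7\sqrt K]\le e^{-49K/8}$. Hence $\|Y\|\le14\sqrt K$ except with probability $9^{K+n}e^{-49K/8}\le e^{-K}$.

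Let $L$ be the Lipschitz constant of $s$. When this norm bound holds, the first term of $\Delta$ is $14LH$-Lipschitz in $\alpha$. The second term is $\sqrt3LH$-Lipschitz, because $\mathbb E(Y\alpha)_i^2=3\|\alpha\|_2^2$. Thus $\Delta$ is $16LH$-Lipschitz.

Put $t=1/3600$. For a fixed $\alpha$ and a fixed unit vector $u\in\mathbb R^d$, the quantity $\langle u,\Delta(\alpha)\rangle$ is a centered sum of independent terms with ranges of length at most $2|(Vu)_i|/K$. Since $\|Vu\|_2^2=K$, it exceeds $t$ with probability at most $e^{-Kt^2/2}$.

Take a union bound over $\alpha$ in a $t/(16LH)$-net of the ball and $u$ in a $1/2$-net of the sphere. The total failure probability is at most
$$e^{-K}+5^n(1+32LH/t)^ne^{-Kt^2/2},$$
which is below $1$ if $C_0$ is large enough. For a successful $Y$, we have $\|\Delta\|_2\le2t$ on the net, and so $\|\Delta\|_2\le3t=1/1200$ on the ball. $\square$

**Theorem 3.3.** *For each sigmoidal activation there is a constant $C$ such that every $n$-state DFA, over any alphabet, has a $\frac1{32}$-tolerant TRNN with at most $Cn$ neurons. Its biases are zero, and $\|W_a\|\le C$ for every letter $a$.*

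**Proof:** Let $K$ be a power of two with $C_0n\le K<2C_0n$. Let $X$ consist of $n$ nonconstant columns of the $K\times K$ Sylvester–Hadamard matrix. Then $X^\top X=KI$ and $X^\top\mathbf 1=0$.

For each letter $a$, apply Lemma 3.2 twice:

- With $Se_q=Xe_{\delta(q,a)}$ and $V=X$, obtain $Y_a$.
- With $Se_q=\chi(\delta(q,a))\mathbf 1$ and $V=\mathbf 1$, obtain $Y_a'$.

The network has a state bank $x\in[-1,1]^K$ and an output bank $y\in[-1,1]^K$. If $\eta$ is the noise on the state bank, the update is
$$x'=s(HY_a\alpha),\qquad y'=s(HY'_a\alpha),\qquad\text{where }\alpha=\tfrac1KX^\top(x+\eta).$$
This is a single TRNN step, since $\alpha$ is linear in $x+\eta$. The network starts at $x=\frac12Xe_{q_0}$ and $y=\frac12\chi(q_0)\mathbf 1$. It accepts when the perturbed output bank has positive mean.

We claim that whenever the DFA is in state $q$,
$$\Big\|\frac1KX^\top x-\frac{e_q}2\Big\|_2\le\frac1{48},\qquad\Big|\frac1K\mathbf 1^\top y-\frac{\chi(q)}2\Big|\le\frac1{48}.\tag{2}$$
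This holds initially. Suppose that it holds at some step. By (1), noise of level $\gamma=1/16$ leaves $\alpha$ within $\frac1{48}+\frac1{16}=\frac1{12}$ of $e_q/2$. Thus $\alpha\in B_q$, and Lemma 3.2 gives (2) for the state $\delta(q,a)$.

The perturbed output mean is likewise within $1/12$ of $\chi(q)/2$, so the decision is correct. Each of the two nonzero weight blocks has norm at most $14H$. Finally, $X^\top\mathbf 1=0$ shows that no bias appears on returning to $[0,1]$ coordinates. $\square$

The proof uses only the root mean square of the noise in each bank. The same network therefore also withstands an adversary who instead overwrites any $1/1024$ fraction of each bank, at every step, with arbitrary values in $[0,1]$.

## 4 Tensor RNNs with Large Noise

We now show that Theorem 3.3 cannot extend to all $\epsilon<1/2$.

For $\mathcal F\subseteq\{\pm1\}^n$, let $M_{\mathcal F}$ be the following DFA. State 1 is the start state and the only accepting state. One letter advances the state cyclically. Each $f\in\mathcal F$ is also a letter, which sends $q$ to state 1 if $f(q)=1$ and to state 2 otherwise.

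Consider an $\epsilon$-tolerant TRNN for $M_{\mathcal F}$. Let $x_q$ be its noiseless centered configuration after $q-1$ cyclic letters. Both decisions occur, so $v\neq0$, and we may normalize the readout to have $\|v\|_1=1$. For each $i$ with $v_i\ne0$, put
$$\mu_i=|v_i|,\qquad g_i^f(x)=\operatorname{sign}(v_i)\,s\big((W_fx+b_f)_i\big).$$
The noise at the last step can move the readout by $\gamma$ in either direction. Therefore
$$f(q)\Big(\sum_i\mu_i\,g_i^f(x_q+\eta)+c\Big)\ge\gamma\qquad\text{for all }f,\ q\text{ and }\|\eta\|_\infty\le\gamma.\tag{3}$$
Each $g_i^f$ takes values in $[-1,1]$ and is a nondecreasing function of $\langle w,x\rangle$ for some $w\ne0$. If it is constant, any $w$ will do.

The difficulty is that one perturbation must mislead many neurons, whose weights are arbitrary. We will use a truncated Gaussian vector, as in a standard proof of Grothendieck's inequality [18, §3.5]. Its covariance is chosen by the optimality argument familiar from log-optimal portfolios [7].

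**Lemma 4.1.** *Let $w_i\in\mathbb R^k$ be finitely many nonzero vectors, with positive weights $\mu_i$ summing to $1$. There is a positive semidefinite matrix $A$, with diagonal entries at most $1$, such that $\sigma_i^2:=w_i^\top Aw_i>0$ for all $i$ and*
$$\sum_i\mu_i\frac{\mathbb E\langle w_i,U\rangle^2}{\sigma_i^2}\le\max_j\mathbb E\,U_j^2$$
*for every square-integrable random vector $U\in\mathbb R^k$.*

**Proof:** The positive semidefinite matrices with diagonal entries at most $1$ form a compact convex set. Choose $A$ in this set to maximize $\sum_i\mu_i\ln(w_i^\top Aw_i)$. The objective is upper semicontinuous and is finite at the identity. Hence a maximizer exists, and every $\sigma_i$ is positive.

The derivative from $A$ toward any other member $A'$ of the set is nonpositive. This gives $\sum_i\mu_i\,w_i^\top A'w_i/\sigma_i^2\le1$. For nonzero $U$, take $A'=\mathbb E\,UU^\top/\max_j\mathbb E\,U_j^2$. $\square$

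The next lemma shows that any two distributions with nearly equal means can be confused.

**Lemma 4.2.** *Let $w_i$ and $\mu_i$ be as above. Let $U_+,U_-$ be independent random vectors in $[-1,1]^k$, and suppose that $d=\frac12\mathbb E(U_+-U_-)$ satisfies $\|d\|_\infty\le1/80$. Then there is a random vector $\eta$ with $\|\eta\|_\infty\le4/5$ such that*
$$\sum_i\mu_i\Pr\big[\langle w_i,U_++\eta\rangle>\langle w_i,U_--\eta\rangle\big]<\frac45.$$

**Proof:** Take $A$ and $\sigma_i$ from Lemma 4.1. Let $G\sim N(0,A)$ be independent of $(U_+,U_-)$. Obtain $\widehat G$ by clipping each coordinate of $G$ to $[-9/4,9/4]$. Set
$$\lambda=\tfrac7{20},\qquad\eta=\lambda\widehat G-d.$$
Then $\|\eta\|_\infty\le\frac{63}{80}+\frac1{80}=\frac45$. After division by $2\lambda\sigma_i$, the $i$-th event becomes $T_i+Z_i-R_i>0$, where
$$T_i=\frac{\langle w_i,\frac12(U_+-U_-)-d\rangle}{\lambda\sigma_i},\qquad Z_i=\frac{\langle w_i,G\rangle}{\sigma_i},\qquad R_i=\frac{\langle w_i,G-\widehat G\rangle}{\sigma_i}.$$
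Here $T_i$ has mean zero, $Z_i$ is standard normal and independent of $T_i$, and $R_i$ is symmetric.

Each coordinate of $\frac12(U_+-U_-)$ has variance at most $1/2$. Each coordinate of $G-\widehat G$ has second moment at most $\mathbb E(|Z|-\frac94)_+^2<0.0055$, where $Z$ is standard normal (Appendix A). Lemma 4.1 now gives
$$\sum_i\mu_i\,\mathbb ET_i^2\le\frac{200}{49},\qquad\sum_i\mu_i\,\mathbb ER_i^2\le0.0055.$$

The event $T_i+Z_i-R_i>0$ requires $R_i<-\frac14$ or $T_i+Z_i>-\frac14$. For the first possibility, symmetry and Chebyshev's inequality give
$$\sum_i\mu_i\Pr[R_i<-\tfrac14]\le8(0.0055)=0.044.$$
For the second, Appendix A shows that the normal distribution function satisfies $\Phi(t)\le(t+6)^2/58+10^{-4}$ for all real $t$. Hence
$$\sum_i\mu_i\Pr[T_i+Z_i>-\tfrac14]=\sum_i\mu_i\,\mathbb E\,\Phi(T_i+\tfrac14)\le\frac{\frac{200}{49}+\frac{625}{16}}{58}+10^{-4}<0.744.$$
The two bounds sum to $0.788<4/5$. $\square$

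**Theorem 4.3.** *There is an absolute constant $\kappa>0$ with the following property. For all $n,m\ge2$, there is an $n$-state DFA with at most $m$ letters for which every $\frac25$-tolerant TRNN has at least $\kappa\min\{m,e^{\kappa n}\}$ neurons. This holds for every nondecreasing activation $h:\mathbb R\to[0,1]$ and for arbitrary real weights.*

**Proof:** Put $\ell=\lfloor n/2\rfloor$, $\rho=1/80$ and $J=\min\{m-1,\lfloor e^{\rho^4\ell/16}\rfloor\}$.

There are $J$ vectors $\omega\in\{\pm1\}^\ell$ whose pairwise inner products have magnitude at most $\rho^2\ell/2$. Indeed, a random choice fails with probability at most $J(J-1)e^{-\rho^4\ell/8}<1$. For each such $\omega$, define a letter $f$ by $f(2j-1)=\omega_j$ and $f(2j)=-\omega_j$, with $f(n)=1$ if $n$ is odd. Let $\mathcal F$ be the set of these letters.

Suppose that a $\frac25$-tolerant TRNN for $M_{\mathcal F}$ has $k<\rho^2J/2$ neurons. For each neuron $i$, define $y^i\in[-1,1]^\ell$ by $y^i_j=\frac12(x_{2j-1}-x_{2j})_i$.

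Say that $t\ge1$ of the vectors $\omega$ satisfy $|\langle\omega,y^i\rangle|>\rho\ell$. Adding them with suitable signs and applying Cauchy–Schwarz gives
$$t\rho\ell<\sqrt\ell\,\sqrt{t\ell+t^2\rho^2\ell/2},$$
so $t<2/\rho^2$. Since $2k/\rho^2<J$, some $\omega$ satisfies $|\langle\omega,y^i\rangle|\le\rho\ell$ for every neuron $i$. Fix the corresponding letter $f$.

Let $U_+=x_p$ and $U_-=x_q$, where $p$ and $q$ are independent and uniform among the states at most $2\ell$ with $f(p)=1$ and $f(q)=-1$, respectively. The $i$-th coordinate of $\frac12\mathbb E(U_+-U_-)$ is $\langle\omega,y^i\rangle/\ell$. Thus Lemma 4.2 applies, with $w_i$ the direction along which $g_i^f$ is nondecreasing.

Add (3) at $U_++\eta$ to (3) at $U_--\eta$, with $\gamma=4/5$. By monotonicity,
$$\frac85\le\sum_i\mu_i\big(g_i^f(U_++\eta)-g_i^f(U_--\eta)\big)\le2\sum_i\mu_i\,\mathbf 1\big[\langle w_i,U_++\eta\rangle>\langle w_i,U_--\eta\rangle\big].$$
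Taking expectations contradicts Lemma 4.2. Therefore $k\ge\rho^2J/2$, which proves the theorem. $\square$

Allowing perturbed values outside $[0,1]$ affects only the constant. An adversary confined to that interval can still replace the centered vector $x$ by $(1-\epsilon)(x+\eta)$, for any $\|\eta\|_\infty\le\epsilon/(1-\epsilon)$. After rescaling the weights, the theorem applies with $4/9$ in place of $2/5$.

We next give a matching exponential upper bound. We also show that exponential growth requires a growing alphabet. The first construction is the subset construction for the reversed automaton. The second uses near-unanimity interpolation, in the manner of Baker and Pixley [2].

**Theorem 4.4.** *Fix $\epsilon<1/2$ and a sigmoidal activation. Every DFA with $n$ states and $m\ge2$ letters has an $\epsilon$-tolerant TRNN with at most $\min\{2^n,\ n^{O_\epsilon(\log m)}\}$ neurons.*

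**Proof:** Let $\theta=(1-\gamma)/3$ and $r=\lceil2/\theta\rceil$. Choose $H$ so that $|s(Ht)-\operatorname{sign}t|\le\theta$ for $|t|\ge\theta$.

Every neuron will have an ideal value $\pm1$, at which it is initialized. It applies $s(H\,\cdot)$ to an average of $r$ inputs selected by the letter, with repetitions allowed. Suppose that at most one input has an ideal value different from the neuron's next ideal value. If all inputs are within $\theta$ of ideal, their perturbed average has the correct sign and magnitude at least $1-2/r-\theta-\gamma\ge\theta$. By induction, all neurons then stay within $\theta$ of ideal, and any one of them can serve as the readout. It remains to give the wiring.

For the first bound, use one neuron for each $S\subseteq Q$, indicating whether the current state $q_t$ lies in $S$. On letter $a$, it copies neuron $a^{-1}S$. The readout uses neuron $F$.

For the second bound, split each set $S$ into $r$ nearly equal parts, some possibly empty. Let $S_j$ be $S$ with its $j$-th part removed. For any state, membership in $S_j$ agrees with membership in $S$ for all but at most one $j$. Iterate this operation to define $S_\pi$ for sequences $\pi$ over $\{1,\dots,r\}$. When $|S|\ge r$, we have $|S_j|\le(1-\frac1{2r})|S|$. Hence $|S_\pi|<r$ when $\pi$ has length $D=\lceil2r\ln n\rceil$.

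Use one neuron for each triple $(B,u,\pi)$, where $|B|<r$ or $B=F$, and where the word $u$ and the sequence $\pi$ have a common length $l<D$. On letter $a$, this neuron averages the neurons $(B,au,\pi j)$ for $1\le j\le r$. A triple of length $D$ is another name for the neuron $((u^{-1}B)_\pi,\varnothing,\varnothing)$.

At time $t$, the ideal value of $(B,u,\pi)$ indicates whether
$$\begin{cases}q_{t-D+l}\in((pu)^{-1}B)_\pi&\text{if }t\ge D-l,\text{ where }p\text{ is the last }D-l\text{ letters read},\\ q_t\in u^{-1}B&\text{if }t<D-l.\end{cases}$$
For $l=0$, both cases say that $q_t\in B$. The naming convention at $l=D$ is therefore consistent.

A neuron at time $t+1$ falls in the same case as its inputs at time $t$. In the first case at most one input disagrees with it, and in the second case none does. The readout uses $(F,\varnothing,\varnothing)$. There are at most $(n+1)^r(mr)^D=n^{O_\epsilon(\log m)}$ neurons. $\square$

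## 5 Lower Bounds at Every Noise Level

The stability proofs in [4, 15, 17] keep each neuron near an ideal binary value. The following definition records what that method requires.

**Definition 5.1.** A TRNN is *$\epsilon$-restoring* for $M$ if each word $u$ has an ideal vector $\bar z(u)\in\{0,1\}^k$ with the following property. For every $z\in[0,1]^k$ with $\|z-\bar z(u)\|_\infty\le\epsilon$, the readout at $z$ classifies $u$ correctly, and
$$\|h(W_az+b_a)-\bar z(ua)\|_\infty<\tfrac12\qquad\text{for every letter }a.$$

For $\mathcal G\subseteq\mathbb R^n$, define the Rademacher complexity
$$\operatorname{Rad}(\mathcal G)=\mathbb E_f\sup_{g\in\mathcal G}\frac1n\sum_qf(q)g(q),$$
where $f$ is uniform in $\{\pm1\}^n$. It is unchanged by taking convex hulls. We use three standard bounds ([16, Ch. 26] and [18, §8.3]).

- A class of sign vectors with VC dimension $d\ge1$ has complexity $O(\sqrt{d/n})$.
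- A set of $N$ vectors in $[-1,1]^n$ has complexity at most $\sqrt{2\ln N/n}$.
- Applying an $L$-Lipschitz function to each coordinate multiplies the complexity by at most $L$.

**Theorem 5.2.** *Let $M=M_{\mathcal F}$ with $\mathcal F=\{\pm1\}^n$, and let the activation $h:\mathbb R\to[0,1]$ be nondecreasing.*

1. *Every $\epsilon$-tolerant TRNN for $M$ has $\Omega(\epsilon^2n)$ neurons.*
2. *If $\epsilon>n^{-1/2}$, no first-order RNN of any size is $\epsilon$-tolerant for $M$.*
3. *If $\epsilon^2\sqrt n\ge1$, every $\epsilon$-restoring TRNN for $M$ has at least $\frac12\exp\big(\frac12(\epsilon^2\sqrt n-1)^2\big)$ neurons.*

**Proof:** As in the discriminator lemma of [8], average (3) over $q$ and $f$, with $\eta=0$. The term containing $c$ vanishes. Thus some fixed neuron $i$ satisfies
$$\mathbb E_f\,\frac1n\sum_qf(q)\,g_i^f(x_q)\ge2\epsilon.\tag{4}$$
By monotonicity, $(g_i^f(x_q))_q$ is a convex combination of $\pm1$ step vectors, taken in the order of the points $x_q$ along the neuron's weight vector.

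*Part 1.* Each step vector is the sign pattern of a halfspace, and halfspaces in $\mathbb R^k$ have VC dimension $k+1$. Hence (4) gives $\epsilon=O(\sqrt{k/n})$.

*Part 2.* In a first-order network, the order of the points does not depend on $f$. Let $P_0=0,P_1,\dots,P_n$ be the partial sums of $f$ in that order. The left side of (4) is at most
$$\frac1n\,\mathbb E\max_j(P_n-2P_j)=\frac2n\,\mathbb E\max_j(-P_j)\le\frac2n\,\mathbb E|P_n|\le\frac2{\sqrt n}.$$
The first inequality follows from the reflection principle. Thus $\epsilon\le n^{-1/2}$.

*Part 3.* In centered coordinates, the box in Definition 5.1 has center $(1-\epsilon)\bar x(u)$ and radius $\epsilon$, where $\bar x=2\bar z-\mathbf 1$. Let $u_q$ consist of $q-1$ cyclic letters. Normalize the readout as before, and redefine
$$x_q=(1-\epsilon)\bar x(u_q),\qquad g_i^f(q)=\operatorname{sign}(v_i)\,\bar x_i(u_qf).$$
The readout is correct on the whole box of $u_qf$, so
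$$f(q)\Big((1-\epsilon)\sum_i\mu_ig_i^f(q)+c\Big)\ge\epsilon.$$
Averaging shows that the set of all vectors $g_i^f$ has Rademacher complexity at least $\epsilon$.

Let $g=g_i^f$ be nonconstant. By the restoring property and monotonicity, a hyperplane weakly separates the boxes with $g(q)=1$ from those with $g(q)=-1$. Hence there are $w$ and $b$, with $\|w\|_1=1$ and $|b|\le1$, such that $g(q)(\langle w,x_q\rangle+b)\ge\epsilon$ for all $q$. It follows that
$$g(q)=\operatorname{clip}_{[-1,1]}\big((\langle w,x_q\rangle+b)/\epsilon\big).$$
Constant vectors have the same form, with $w=0$ and $b=\pm1$.

The unit $\ell_1$ ball has $2k$ vertices, and the bias contributes at most $n^{-1/2}$ to the complexity. The last two Rademacher bounds therefore give
$$\epsilon\le\frac{\sqrt{2\ln(2k)}+1}{\epsilon\sqrt n}.$$
Rearranging proves the claim. $\square$

Combining the four theorems gives the phase transition.

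**Corollary 5.3.** *Fix a sigmoidal activation. Let $N(n,\epsilon)$ be the least number of neurons that suffices for the $\epsilon$-tolerant simulation of every $n$-state DFA, over every alphabet. For fixed $\epsilon$,*
$$N(n,\epsilon)=\begin{cases}\Theta(n)&\text{if }0<\epsilon\le1/32,\\ 2^{\Theta(n)}&\text{if }2/5\le\epsilon<1/2.\end{cases}$$

## 6 Conclusion

The classical appeal of second order connections is a neuron count that is linear in the number of states and independent of the alphabet. We have shown that this survives a constant amount of adversarial noise, but is lost strictly before the noise is large enough to erase a bit. Where linear size is possible, it cannot be achieved by keeping every neuron near an ideal binary value. Stability has to be a property of the population of neurons.

## Appendix A: Two Gaussian Estimates

Let $\varphi$ be the standard normal density. Integration by parts gives
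$$\mathbb E(|Z|-a)_+^2=2\big[(1+a^2)(1-\Phi(a))-a\varphi(a)\big].$$
At $a=9/4$ we have $1-\Phi(a)<0.012225$ and $\varphi(a)>0.031739$. The expectation is therefore below $0.0055$.

Next let $p(t)=(t+6)^2/58$. We check that $\Phi\le p+10^{-4}$ on each of the following ranges.

| Range | Reason |
|---|---|
| $t\le-4$ | $\Phi(t)<10^{-4}$ |
| $-4\le t\le-1.5$ | $\Phi(t)<0.067<p(-4)\le p(t)$ |
| $-1.5\le t\le-0.5$ | $\Phi(t)<0.309<p(-1.5)\le p(t)$ |
| $-0.5\le t\le0$ | $\Phi(t)\le0.5<p(-0.5)\le p(t)$ |
| $t\ge2$ | $p(t)>1$ |

On $[0,2]$, the function $\Phi$ is concave and $p$ is convex, so it suffices to compare their tangent lines at $1$. We have $p(1)-\Phi(1)>0.003$ and $|p'(1)-\varphi(1)|<0.001$, which completes the check.

## Appendix B: Limitations

We do not determine $N(n,\epsilon)$ for $1/32<\epsilon<2/5$. In particular, we do not prove that linear and exponential growth meet at a single critical value. The constant in Theorem 3.3 is large, and the theorem makes no claim about training. The lower bounds concern one recurrent layer, one update per letter, and an immediate linear readout that also sees the noise. They use alphabets that grow with $n$, which by Theorem 4.4 is unavoidable for a superpolynomial bound on tolerant TRNNs.
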